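\documentclass[10pt]{article}
\usepackage{fullpage,times,amssymb,amsmath,amsthm}
\def\vecw{\boldsymbol{w}}
\def\vecu{\boldsymbol{u}}
\def\vecp{\boldsymbol{p}}
\def\boldpi{\boldsymbol{\pi}}
\def\calX{\mathcal{X}}
\def\calC{\mathcal{C}}
\def\E{{\textsf E}}
\def\cs{\mathrm{cs}}
\def\eachg{\textsf{ForEach}}
\def\allg{\textsf{ForAll}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\title{Clustering Samples without a Triangle Inequality:\\ Two2all Bounds on the pps Overhead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cost of clustering weighted points $X$ by centroids $Q$ is $V(Q)=\sum_{x\in X}w_x\min_{q\in Q}d_{xq}$. A single weighted sample can serve all queries $Q$ of size $k$. The price is a factor in sample size known as the multi-objective {\em overhead}, or total sensitivity. The one2all theorem of Cohen, Chechik, and Kaplan bounds the overhead by $O(k)$ when $d$ satisfies a relaxed triangle inequality. We ask how the worst-case overhead $H_k$ can depend on $k$ when $d$ is an {\em arbitrary} nonnegative function.

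Our {\em two2all} theorem shows that two centroids decide the matter: If $H_2$ is finite, then $H_k\leq k^c$ for all $k\geq 2$, where $c$ depends only on $H_2$. Thus no dissimilarity has an overhead that is independent of the data size and superpolynomial in $k$. One centroid does not suffice, and polynomials of every degree occur.

When the candidate centroids are listed, we compute sampling probabilities with polynomial overhead in polynomial time. We also obtain a transfer theorem for coresets: Any dissimilarity that has coresets of size $\mathrm{poly}(1/\epsilon)$ for two centroids has coresets of size $\mathrm{poly}(k/\epsilon)$ for $k$ centroids.
\end{abstract}

\section{Introduction}

A centroid-based clustering objective is specified by a domain $\calX$ of points, a domain $\calC$ of {\em centroids}, and a {\em dissimilarity} $d:\calX\times\calC\to[0,\infty)$. The centroids can be points of $\calX$, as in $k$-means, but they can also be lines, subspaces, or predictive models. We assume only that $d$ is not identically zero. For a finite set $X\subset\calX$ with weights $\vecw>0$ and a finite nonempty $Q\subset\calC$, the {\em cost} is
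$$V(Q\mid X,\vecw)=\sum_{x\in X}w_xd_{xQ}\ ,\qquad\text{where } d_{xQ}=\min_{q\in Q}d_{xq}\ .$$

When $X$ is large, we would like to replace it by a small weighted sample. For one query $Q$, we can sample each point with probability proportional to its share of the cost (pps). To serve all queries with $|Q|\leq k$, we use the largest share that the point has in any of them \cite{LS10,Cohen15}. The sum of these largest shares is the {\em overhead}. We denote by $H_k$ its supremum over all weighted data sets. A sample of expected size $H_k\epsilon^{-2}$ provides \eachg\ guarantees: Each cost is estimated with coefficient of variation at most $\epsilon$. The overhead is also a main ingredient in the construction of {\em coresets} \cite{LS10,FL11}, which provide \allg\ guarantees on the largest error over the queries.

Bounds on $H_k$ have come from geometry. Langberg and Schulman \cite{LS10} obtained $O(k)$ for powers of norms. In relaxed metric spaces, where $d_{xy}\leq\rho(d_{xz}+d_{zy})$, the one2all construction of Cohen, Chechik, and Kaplan \cite{one2all} gives $H_k\leq 8\rho^2k+2\rho$; see also \cite{BFLSZ}. Linear bounds extend to Bregman divergences that are within a constant factor of a squared Mahalanobis distance \cite{LBK16}. For Euclidean and doubling spaces, even the size of coresets is by now nearly determined \cite{HLW24,BCPSS24,HHLX26}.

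Other objectives behave differently. When the centroids are lines, or facilities with multiplicative weights, one centroid has bounded overhead, but the known bounds for $k$ centroids are at least exponential in $k$ and also grow with $|X|$ \cite{HP06,FS12,VX12b}. The growth with $|X|$ is necessary already for two lines in the plane \cite{VX12b}. The closest general tool we know of is due to Varadarajan and Xiao \cite{VX12a}. It converts coresets for the {\em maximum} of the distances into a bound on the overhead. It requires these coresets for the same value of $k$, and it loses a factor of $\log|X|$.

This leaves basic questions about the sequence $H_1,H_2,\ldots$ itself. Can it be finite up to $k=10$ and infinite from $k=11$? Can it be finite for all $k$ and grow like $2^k$, or like $k^{\log k}$? Since $d$ is an arbitrary table of numbers, one might expect that all of these can be arranged. We show that none of them can.

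\subsection*{Contribution Overview}

Our main result, the {\em two2all} theorem, states that $H_2<\infty$ implies $H_k\leq k^c$ for all $k\geq2$, with $c$ that depends only on $H_2$. The hypothesis is clearly necessary, so this characterizes the dissimilarities with polynomial overhead. We are not aware of an earlier result that derives even the finiteness of $H_k$, for general $d$, from a fixed number of centroids.

Finiteness alone can be obtained from Ramsey's theorem. A large overhead yields many points, each with a query in which it has nearly all the cost. After ordering the points and passing to a subset, one centroid of each query serves all earlier points and another serves all later points. Passing to subsets, however, cannot give a polynomial bound. Take the $2^k$ leaves of a complete binary tree, with a centroid for each subtree that has dissimilarity $0$ inside the subtree and $1$ outside. Each leaf is separated from all the others by $k$ centroids, but no five leaves are each separated from the other four by two centroids.

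Our proof has two parts. We first show that this tree is the only obstacle: Superpolynomial overhead forces arbitrarily deep trees of this form, except that we have no control over the values of a centroid on most points outside its subtree. We then show that whatever these values are, a deep tree contains a set of points that can be {\em reweighted} to have a large overhead for two centroids.

We give two applications. For cost queries, we compute sampling probabilities with overhead $k^{O(1)}$ by linear programming, without enumerating sets of $k$ centroids. For coresets, we show that size $\mathrm{poly}(1/\epsilon)$ for two centroids implies size $\mathrm{poly}(k/\epsilon)$ for all $k$.

Our results are structural. The exponent $c$ comes from a Ramsey theorem and is very large, and in relaxed metric spaces the one2all bound is much stronger. We show that $c$ must grow at least as $\sqrt{H_2}$, but we do not determine its best value.

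Section~\ref{pps:sec} reviews the overhead and relates it to isolated points. Section~\ref{thm:sec} states the two2all theorem and its implications, and Section~\ref{proof:sec} contains the proof. Cost oracles are treated in Section~\ref{oracle:sec} and coresets in Section~\ref{coreset:sec}. Section~\ref{ex:sec} gives examples that show the limits of the theorem.

\section{Multi-objective pps overhead}\label{pps:sec}

\subsection{Base probabilities}
For a query $Q$ of positive cost, the pps {\em base probabilities} are
$$\psi_x^{(Q\mid X,\vecw)}=\frac{w_xd_{xQ}}{V(Q\mid X,\vecw)}\ .$$
We set them to $0$ when the cost is $0$. The multi-objective base probabilities and the worst-case overhead are
$$\psi_x^{(k\mid X,\vecw)}=\sup_{|Q|\leq k}\psi_x^{(Q\mid X,\vecw)}\ ,\qquad H_k=\sup_{X,\vecw}\ \sum_{x\in X}\psi_x^{(k\mid X,\vecw)}\ .$$
Note that $1\leq H_1\leq H_2\leq\cdots\leq\infty$. We omit $X,\vecw$ when they are understood.

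Suppose that $\pi_x\geq\psi_x^{(k)}$ for all $x$, and that $S$ includes each $x$ independently with probability $p_x=\min\{1,\epsilon^{-2}\pi_x\}$. The expected size of $S$ is at most $\epsilon^{-2}|\boldpi|_1$. For each $|Q|\leq k$, the estimate $V(Q\mid S,\{w_x/p_x\})$ is unbiased and has standard deviation at most $\epsilon V(Q)$ \cite{Cohen15,one2all}.

\subsection{Isolated points}
We say that a weighted set $(Y,\vecu)$ is {\em $\eta$-isolated by $k$ centroids} if for each $x\in Y$ there are a query $Q_x$ with $|Q_x|\leq k$ and a scalar $\lambda_x>0$ such that
\begin{equation}\label{iso:eq}
\lambda_xu_xd_{xQ_x}=1\qquad\text{and}\qquad\lambda_xu_yd_{yQ_x}\leq\eta\quad\text{for all } y\in Y\setminus\{x\}\ .
\end{equation}
In this case $x$ has a share of at least $1/(1+(|Y|-1)\eta)$ in the cost of $Q_x$, and so
\begin{equation}\label{isolower:eq}
H_k\geq\frac{|Y|}{1+(|Y|-1)\eta}\ .
\end{equation}
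A converse holds with a polynomial loss. We state it for matrices, since we will also apply it to fractional queries. Below, $L\geq2$ is an integer and $0<\eta<1$.

\begin{lemma}\label{matrix:lemma}
Let $P$ be a nonnegative $X\times X$ matrix with row sums at most $1$. Let $0\leq p_x\leq P_{xx}$ for all $x$, with $|\vecp|_1\geq L^2/\eta$. Then there is a set $Y$ of $L$ points with positive $p_y$ such that $P_{xy}\leq\eta p_y$ for all distinct $x,y\in Y$.
\end{lemma}
\begin{proof}
Call $y$ {\em bad} for $x$ if $P_{xy}>\eta p_y$. The points that are bad for $x$ have total $\vecp$-mass at most $1/\eta$, and they include $x$ when $p_x>0$. Draw $L$ points independently from $\vecp/|\vecp|_1$. For each of the $L(L-1)$ ordered pairs of draws, the second is bad for the first with probability at most $1/L^2$. So there is an outcome with no bad pair, and its points are distinct.
\end{proof}

\begin{corollary}[Isolation]\label{iso:coro}
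If $H_k>L^2/\eta$, then some weighted set of $L$ points is $\eta$-isolated by $k$ centroids.
\end{corollary}
\begin{proof}
Choose $(X,\vecw)$ and queries $Q_x$ so that $p_x=\psi_x^{(Q_x)}$ sum to at least $L^2/\eta$. Apply Lemma~\ref{matrix:lemma} to $P_{xy}=\psi_y^{(Q_x)}$, and set $u_y=w_y/p_y$ and $\lambda_x=1/V(Q_x\mid X,\vecw)$.
\end{proof}

\section{two2all bounds}\label{thm:sec}

\begin{theorem}[two2all]\label{main:thm}
For every integer $R\geq1$ there is a constant $c(R)$ such that every dissimilarity with $H_2\leq R$ satisfies
$$H_k\leq k^{c(R)}\qquad\text{for all }k\geq2\ .$$
\end{theorem}

We prove the theorem in the next section. It leaves three possible behaviors for the overhead, and the linear growth of one2all is the slowest unbounded one.

\begin{corollary}\label{tri:coro}
Every dissimilarity satisfies exactly one of the following:
\begin{itemize}
\item $H_k$ is bounded by a constant that does not depend on $k$.
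\item There is a constant $c$ such that $k+1\leq H_k\leq k^c$ for all $k\geq2$.
\item $H_k=\infty$ for all $k\geq2$.
\end{itemize}
\end{corollary}
\begin{proof}
Given Theorem~\ref{main:thm}, it remains to show that $\sup_KH_K=\infty$ implies $H_k\geq k+1$. For any $\eta$, Corollary~\ref{iso:coro} gives $k+1$ points that are $\eta$-isolated by some number of centroids. Keep in $Q_x$ only a closest centroid for each of the $k$ other points. This can only increase $d_{xQ_x}$, so \eqref{iso:eq} holds with a possibly smaller $\lambda_x$. Now let $\eta\to0$ in \eqref{isolower:eq}.
\end{proof}

An {\em $\epsilon$-coreset} of $(X,\vecw)$ for $k$ centroids is a subset $S\subset X$ with weights $\vecw'>0$ such that
$$|V(Q\mid S,\vecw')-V(Q\mid X,\vecw)|\leq\epsilon V(Q\mid X,\vecw)\qquad\text{for all }|Q|\leq k\ .$$
Let $\cs_k(\epsilon)$ be the supremum, over all $(X,\vecw)$, of the size of a smallest such coreset. In Section~\ref{coreset:sec} we establish the following.

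\begin{theorem}[two2all for coresets]\label{coreset:thm}
If $\cs_2(1/2)<\infty$, then for all $k\geq2$ and $0<\epsilon<1$,
$$\cs_k(\epsilon)=O(A\log^2A)\ ,\qquad\text{where } A=k^{c}\,\epsilon^{-4}\,\cs_1(\epsilon/320)$$
and $c$ depends only on $\cs_2(1/2)$. In particular, $\cs_2(\epsilon)\leq\mathrm{poly}(1/\epsilon)$ implies $\cs_k(\epsilon)\leq\mathrm{poly}(k/\epsilon)$.
\end{theorem}

\section{Proof of the two2all Theorem}\label{proof:sec}

We use one external result. In this section a {\em tree} is a finite rooted tree in which every internal node has a left and a right child. Let $B_N$ be the complete tree of depth $N$. We name its leaves by the strings in $\{0,1\}^N$, where $0$ stands for left. The {\em shape} of a set of leaves is the tree formed by these leaves and their lowest common ancestors (lca), with left and right inherited.

\begin{theorem}[Ramsey theorem for trees \cite{Milliken79,BP10}; see also \cite{Bodirsky15}]\label{ramsey:thm}
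For all trees $T,T'$ and every number of colors there is $N$ with the following property. For any coloring of the sets of leaves of $B_N$ that have shape $T$, there is a set of leaves of shape $T'$ in which all subsets of shape $T$ have the same color.
\end{theorem}

Assume that $H_2\leq R$, and define
$$m=2R+3\ ,\qquad\beta=m\ln m\ ,\qquad\gamma=(m+2)\beta\ .$$
By applying Theorem~\ref{ramsey:thm} once for each of the five shapes with four leaves, we obtain $N=N(R)$ such that:
\begin{quote}
$(\ast)$ For any coloring of the $4$-sets of leaves of $B_N$ with $2^{48}$ colors, there is a set of shape $B_{4m+2}$ in which the color of a $4$-set depends only on its shape.
\end{quote}
Let $k\geq2$ and $L=k^{2^{2^N}}$. We will show that $H_k\leq e^\gamma L^2$. Since $e\leq k^2$, this proves the theorem with $c(R)=2\gamma+2\cdot2^{2^N}$.

Suppose to the contrary that $H_k>e^\gamma L^2$. Corollary~\ref{iso:coro} gives a set $(Y,\vecu)$ of $L$ points that satisfies \eqref{iso:eq} with $\eta=e^{-\gamma}$. For $x\in Y$, the {\em functions of $x$} are the functions
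\begin{equation}\label{f:eq}
y\ \mapsto\ \ln\max\{1,\ e^\gamma\lambda_xu_yd_{yq}\}\qquad(q\in Q_x)
\end{equation}
on $Y$. They are nonnegative, each of them is at least $\gamma$ at $x$, and at every other point of $Y$ one of them vanishes. A {\em pair function} is the pointwise minimum of two functions of the same point $x$.

\subsection{Ladders}
A {\em ladder with slack $\zeta\geq0$} consists of distinct points $a_1,\ldots,a_m\in Y$ and pair functions $F_1,\ldots,F_m$ such that
\begin{align}
F_i(a_j)&\leq F_j(a_j)+\zeta &&\text{for } i>j\ ,\label{lad1:eq}\\
F_i(a_j)&\leq F_j(a_j)-(m\zeta+\beta) &&\text{for } i<j\ .\label{lad2:eq}
\end{align}
Ladders are a real-valued analogue of the chains that govern weighted sparsification of $0/1$ functions \cite{BG25}. Our route from a large set to a tree to a ladder is modeled on the use of trees in stability theory, where excluding ladders yields polynomial Ramsey bounds \cite{MS14}. The next lemma is our only use of the bound on $H_2$.

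\begin{lemma}\label{ladder:lemma}
There is no ladder.
\end{lemma}
\begin{proof}
Given a ladder, let $\kappa=\zeta+\ln m$, so that $m\zeta+\beta=m\kappa$. Let $v_j=\exp(j\kappa-F_j(a_j))$. Fix $i$ and consider the terms $v_je^{F_i(a_j)}$. The term with $j=i$ equals $e^{i\kappa}$. By \eqref{lad1:eq}, a term with $j<i$ is at most $e^{(i-1)\kappa+\zeta}=e^{i\kappa}/m$. By \eqref{lad2:eq}, a term with $j>i$ is at most $e^{(j-m)\kappa}\leq1\leq e^{i\kappa}/m$. Therefore
\begin{equation}\label{share:eq}
\frac{v_ie^{F_i(a_i)}}{\sum_jv_je^{F_i(a_j)}}\geq\frac12\ .
\end{equation}
By \eqref{f:eq}, $e^{F_i(y)}=\max\{1,\mu u_yd_{yQ}\}$ for some $\mu>0$ and $|Q|\leq2$. If the maximum at $y=a_i$ equals $1$, the left side of \eqref{share:eq} is at most $v_i/\sum_jv_j$. Otherwise, it is at most $\psi_{a_i}^{(Q)}$, taken in the data set $\{a_1,\ldots,a_m\}$ with weights $v_ju_{a_j}$. Summing over $i$ gives $m/2\leq1+H_2\leq1+R$, which contradicts the choice of $m$.
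\end{proof}

\subsection{A tree of isolated points}
Number the centroids in each $Q_x$. For $x,y\in Y$, let $\chi(x,y)\in[k]$ be the least index of a centroid in $Q_x$ that is closest to $y$. For $y\neq x$, let $f_{xy}$ be the function \eqref{f:eq} of this centroid, so that $f_{xy}(y)=0$.

Consider a labeling $\phi$ of the leaves of a tree by points of $Y$, with repetitions allowed. We call it {\em consistent} if
$$\chi(\phi(v),\phi(v'))=\chi(\phi(v),\phi(v''))$$
for all distinct leaves with $\mathrm{lca}(v,v')=\mathrm{lca}(v,v'')$. That is, the query of a leaf serves each subtree that hangs off its path with a single centroid. We find such a labeling by the convexity argument that is classically used to find complete partite hypergraphs \cite{Erdos64}. This is the only step that depends on $k$.

\begin{lemma}\label{tree:lemma}
The tree $B_N$ has a consistent labeling by distinct points.
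\end{lemma}
\begin{proof}
We show by induction that a uniformly random labeling of a tree with $r$ leaves is consistent with probability at least $k^{2r-2^r}$. This is trivial for $r=1$. A tree $T'$ with $r+1$ leaves is obtained from a tree $T$ with $r$ leaves by splitting a leaf $v$ into siblings $v',v''$.

Fix the labels of the other $r-1$ leaves. Let $\alpha$ be the fraction of points of $Y$ that, as a label of $v$, complete a consistent labeling of $T$. Partition these points into at most $k^{2(r-1)}$ classes by their $\chi$ values to and from the fixed labels. If the labels of $v'$ and $v''$ lie in the same class, then the labeling of $T'$ is consistent. Indeed, a condition that involves at most one of $v',v''$ is a condition of $T$. A condition that involves both requires that a third leaf has the same $\chi$ value to the two of them.

By the Cauchy--Schwarz inequality, two random labels lie in a common class with probability at least $\alpha^2k^{-2(r-1)}$. Averaging over the fixed labels, the probability of consistency for $T'$ is at least
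$$(\E\alpha)^2k^{-2(r-1)}\geq k^{4r-2^{r+1}-2(r-1)}=k^{2(r+1)-2^{r+1}}\ .$$
Finally, for $r=2^N$, the probability of a repeated label is at most $\binom r2/L=\binom r2k^{-2^r}<k^{2r-2^r}$.
\end{proof}

We identify the leaves of $B_N$ with their labels. List each $4$-set of leaves from left to right, and color it by the truth values of the $48$ inequalities
$$f_{xy}(a)\leq f_{xy'}(a)+\delta\ ,$$
where $(x,y,y',a)$ ranges over the permutations of the list and $\delta\in\{0,\beta\}$. We restrict attention to the set provided by $(\ast)$ and rename its points by the strings in $\{0,1\}^{4m+2}$. The restriction preserves consistency.

We say that $y$ {\em leaves $x$ at position $t$} if $t$ is the first position in which the two strings differ. By consistency, $f_{xy}$ is the same function for all such $y$. We denote it by $f_x^t$, and we have
\begin{equation}\label{vanish:eq}
f_x^t(y)=0\quad\text{whenever $y$ leaves $x$ at position $t$.}
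\end{equation}
A {\em probe} of $x$ at position $s$ is a point that leaves $x$ at position $s$, where $x_s=1$. When three points leave $x$ at distinct positions, the order of these positions and the bits of $x$ in them determine the shape of the four points, and the place of each point in it. We therefore have the following homogeneity property.
\begin{quote}
(H) Let $s,t,t'$ be distinct positions, let $a$ be a probe of $x$ at $s$, and let $\delta\in\{0,\beta\}$. Whether $f_x^t(a)\leq f_x^{t'}(a)+\delta$ holds depends only on $\delta$, the order of $s,t,t'$, and the bits $x_t,x_{t'}$.
\end{quote}

\subsection{Base centroids}
Our next goal is to select one function of each point that is, at probes, almost as small as the functions of later positions. Call a pair of bits $(\sigma,\tau)$ {\em rising} if
\begin{equation}\label{rising:eq}
f_x^{t'}(a)>f_x^t(a)+\beta
\end{equation}
whenever $s<t<t'$, $x_t=\sigma$, $x_{t'}=\tau$, and $a$ is a probe of $x$ at $s$. By (H), if the pair is not rising then \eqref{rising:eq} fails in all these cases. The following lemma moves the probe between the two positions.

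\begin{lemma}\label{rising:lemma}
Let $(\sigma,\tau)$ be rising. Then $f_x^t(a)<f_x^{t'}(a)$ whenever $t<s<t'$, $x_t=\sigma$, $x_{t'}=\tau$, and $a$ is a probe of $x$ at $s$.
\end{lemma}
\begin{proof}
Otherwise, by (H), we have $f_x^t(a)\geq f_x^{t'}(a)$ in all these cases. Take a string $x$ that begins with $m$ copies of $\sigma1$, followed by $\tau$. For $j\in[m]$, let $a_j$ be a probe of $x$ at position $2j$, and let
$$F_j=\min\{f_x^{2j-1},g\}\ ,\qquad\text{where } g=f_x^{2m+1}\ .$$
Since $2j-1<2j<2m+1$, our assumption gives $F_j(a_j)=g(a_j)$. Hence $F_i(a_j)\leq F_j(a_j)$ for all $i$. For $i>j$ we have $2j<2i-1<2m+1$, and \eqref{rising:eq} gives
$$F_i(a_j)\leq f_x^{2i-1}(a_j)<g(a_j)-\beta=F_j(a_j)-\beta\ .$$
In reverse order, these points and functions form a ladder with slack $0$, contrary to Lemma~\ref{ladder:lemma}.
\end{proof}

\begin{lemma}\label{base:lemma}
We can fix either the first two or the last two bits of the strings, and assign to each remaining point $x$ a function $b_x$ of $x$, so that
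\begin{equation}\label{base:eq}
b_x(a)\leq f_x^t(a)+\beta
\end{equation}
whenever $s<t$ are unfixed positions and $a$ is a probe of $x$ at $s$.
\end{lemma}
\begin{proof}
Suppose first that for some $\tau$, neither $(0,\tau)$ nor $(1,\tau)$ is rising. Fix the last two bits to $\tau0$ and let $b_x=f_x^{4m+1}$. Then \eqref{base:eq} is the negation of \eqref{rising:eq} with $t'=4m+1$.

In the complementary case, for each $\tau$ there is $\sigma$ such that $(\sigma,\tau)$ is rising. Fix the first two bits to $01$. Whatever the value of $\tau=x_t$, the corresponding $\sigma$ appears in position $1$ or $2$ of $x$. So Lemma~\ref{rising:lemma} gives
$$\min\{f_x^1(a),f_x^2(a)\}<f_x^t(a)\ .$$
By (H), the inequality $f_x^1(a)\leq f_x^2(a)$ holds either for all the $x$ and $a$ under consideration or for none. We take $b_x=f_x^1$ for all $x$ in the first case and $b_x=f_x^2$ in the second.
\end{proof}

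\subsection{Constructing a ladder}
We delete the two fixed bits and renumber the positions, so that our points are the strings in $\{0,1\}^{4m}$. Properties \eqref{vanish:eq} and \eqref{base:eq} continue to hold. The next lemma contradicts Lemma~\ref{ladder:lemma} and completes the proof of Theorem~\ref{main:thm}.

\begin{lemma}
These points contain a ladder.
\end{lemma}
\begin{proof}
We descend the tree two levels at a time, starting from the empty prefix $z_1$. In step $j=1,\ldots,2m$ we have a prefix $z_j$ of length $2j-2$, and we make the following choices.
\begin{itemize}
\item Let $a_j$ be any point with prefix $z_j0$.
\item Among the points $x$ with prefix $z_j1$, let $x_j$ maximize $b_x(a_j)$. Denote the maximum by $\theta_j$.
\item Let $z_{j+1}$ be the one-bit extension of $z_j1$ that is not a prefix of $x_j$.
\end{itemize}
For $i>j$, both $a_i$ and $x_i$ have prefix $z_j1$. Therefore
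\begin{equation}\label{later:eq}
b_{x_i}(a_j)\leq\theta_j\quad\text{and}\quad b_{a_i}(a_j)\leq\theta_j\qquad\text{for } i>j\ .
\end{equation}
For $i<j$, the point $a_j$ has prefix $z_{i+1}$, so it leaves $x_i$ at position $2i$ and leaves $a_i$ at position $2i-1$. By \eqref{vanish:eq},
\begin{equation}\label{earlier:eq}
f_{x_i}^{2i}(a_j)=0\quad\text{and}\quad f_{a_i}^{2i-1}(a_j)=0\qquad\text{for } i<j\ .
\end{equation}

Suppose first that $m$ of the indices have $\theta_j\geq\gamma$. For these indices take $F_j=\min\{b_{x_j},f_{x_j}^{2j}\}$. The point $a_j$ is a probe of $x_j$ at position $2j-1$, so \eqref{base:eq} gives
$$F_j(a_j)\geq\theta_j-\beta\geq\gamma-\beta=m\beta+\beta\ .$$
For $i>j$, \eqref{later:eq} gives $F_i(a_j)\leq\theta_j\leq F_j(a_j)+\beta$. For $i<j$, \eqref{earlier:eq} gives $F_i(a_j)=0$. This is a ladder with slack $\beta$.

Otherwise, $m$ of the indices have $\theta_j<\gamma$. For these take $F_j=\min\{b_{a_j},f_{a_j}^{2j-1}\}$. Both are functions of $a_j$, so $F_j(a_j)\geq\gamma\geq\beta$. For $i>j$, \eqref{later:eq} gives $F_i(a_j)\leq\theta_j<F_j(a_j)$. For $i<j$, \eqref{earlier:eq} gives $F_i(a_j)=0$. This is a ladder with slack $0$.
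\end{proof}

\section{Clustering cost oracle}\label{oracle:sec}

To build an oracle with \eachg\ guarantees, we need explicit upper bounds $\pi_x\geq\psi_x^{(k)}$ with a small sum. Suppose that $\calC$ is finite and that we are given $\vecw$ and the values $d_{xq}$ for $x\in X$ and $q\in\calC$.

As is done for metric sensitivities in \cite{CWWZ25}, we guess the value $r=d_{xQ}$ and exclude all closer centroids. For $x\in X$ and a positive $r\in\{d_{xq}\mid q\in\calC\}$, let $\Lambda(x,r)$ be the value of the linear program
\begin{equation}\label{lp:eq}
\min\ \sum_{y\in X}w_y\sum_qz_{yq}d_{yq}\qquad\text{s.t.}\qquad\sum_qo_q\leq k\ ,\quad\sum_qz_{yq}=1\ ,\quad0\leq z_{yq}\leq o_q\ ,
\end{equation}
in which $y$ ranges over $X$ and $q$ over the centroids with $d_{xq}\geq r$. The program is feasible and $\Lambda(x,r)\geq w_xr>0$. We define
$$\pi_x=\max_r\frac{w_xr}{\Lambda(x,r)}\ ,$$
and $\pi_x=0$ if there is no positive $r$. This takes at most $|X||\calC|$ linear programs of polynomial size, and requires no knowledge of $H_2$.

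\begin{theorem}
We have $\pi_x\geq\psi_x^{(k)}$ for all $x\in X$. If $H_2\leq R$ and $k\geq2$, then $|\boldpi|_1\leq k^{c'}$, where $c'$ depends only on $R$.
\end{theorem}
\begin{proof}
A query with $|Q|\leq k$ and $d_{xQ}=r>0$ gives a feasible solution of \eqref{lp:eq} of value $V(Q)$. This proves the first claim.

For the second claim we use the filtering method of Lin and Vitter \cite{LV92}. Rounding on all of $X$ would introduce a factor of $\log|X|$, so we isolate first and round only on the isolated points. Suppose that $|\boldpi|_1\geq2L^3$ for an integer $L\geq2$. For $x$ with $\pi_x>0$, let $r_x$ attain the maximum, let $\Lambda_x=\Lambda(x,r_x)$, and let $g_x(y)=\sum_qz_{yq}d_{yq}$ in an optimal solution. Set $P_{xy}=w_yg_x(y)/\Lambda_x$, and let the other rows of $P$ be zero. The row sums are at most $1$ and $P_{xx}\geq\pi_x$. Lemma~\ref{matrix:lemma} with $\eta=1/(2L)$ gives a set $Y$ of $L$ points with $P_{xy}\leq\pi_y/(2L)$ for distinct $x,y\in Y$.

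Fix $x\in Y$ and its optimal solution. Form $Q_x$ from $k'=\lceil2k\ln L\rceil$ independent centroids, drawn in proportion to $o_q$. By Markov's inequality, the centroids with $d_{yq}\leq2g_x(y)$ have total $o$-mass at least $1/2$. So $Q_x$ misses all of them with probability at most $(1-1/(2k))^{k'}\leq1/L$. Hence we can choose $Q_x$ so that $d_{yQ_x}\leq2g_x(y)$ for all $y\in Y\setminus\{x\}$. We also have $d_{xQ_x}\geq r_x$. With $u_y=w_y/\pi_y$, these inequalities give
$$u_xd_{xQ_x}\geq\Lambda_x\qquad\text{and}\qquad u_yd_{yQ_x}\leq\Lambda_x/L\ .$$
Thus $(Y,\vecu)$ is $(1/L)$-isolated by $k'$ centroids, and \eqref{isolower:eq} gives $H_{k'}\geq L/2$.

Now take $L=k^b$, for an integer $b$ with $b-1>c(R)(3+\log_2b)$. Then $k'\leq2bk^2\leq k^{3+\log_2b}$, and Theorem~\ref{main:thm} gives $H_{k'}<k^{b-1}\leq L/2$. This contradiction shows that $|\boldpi|_1<2k^{3b}\leq k^{3b+1}$.
\end{proof}

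Sampling with these probabilities gives an oracle of expected size at most $k^{c'}\epsilon^{-2}$, which depends on neither $|X|$ nor $|\calC|$.

\section{Coresets}\label{coreset:sec}

We now prove Theorem~\ref{coreset:thm}. Importance sampling yields a coreset when we can bound both the overhead and a dimension of the queries \cite{LS10,FL11}. We derive the first bound from coresets for two centroids, and the second from coresets for one.

\begin{lemma}\label{h2:lemma}
$H_2\leq8(\cs_2(1/2)+1)^3$.
\end{lemma}
\begin{proof}
Let $L=\cs_2(1/2)+1$ be finite and let $\eta=1/(8L)$. If $H_2>8L^3$, then Corollary~\ref{iso:coro} gives a set $(Y,\vecu)$ of $L$ points that is $\eta$-isolated by two centroids. For each $x\in Y$ we have $1\leq\lambda_xV(Q_x\mid Y,\vecu)\leq9/8$. Let $(S,\vecu')$ be a $(1/2)$-coreset with fewer than $L$ points. For $y\in S$,
$$u'_y/u_y\leq\lambda_yV(Q_y\mid S,\vecu')\leq\tfrac32\cdot\tfrac98<2\ .$$
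For $x\in Y\setminus S$ we then have $\lambda_xV(Q_x\mid S,\vecu')\leq2\eta|S|<1/4$, whereas a coreset must give at least $1/2$.
\end{proof}

\begin{lemma}\label{fat:lemma}
Let $0<\delta\leq1/16$, and let $Z$ be a set of $n$ points with weights $v_z>0$. Suppose that for every $U\subset Z$ there is a function $g(z)=\lambda v_zd_{zq}$, with $\lambda>0$ and $q\in\calC$, that is at least $1+8\delta$ on $U$ and at most $1$ on $Z\setminus U$. Then $n<\delta^{-2}\cs_1(\delta)$.
\end{lemma}
\begin{proof}
Otherwise, the weighted set $Z$ has a $\delta$-coreset $S$ for one centroid with $|S|\leq\delta^2n$. Write its weights as $\omega_zv_z$. For each $g$ as above, $\hat G=\sum_{z\in S}\omega_zg(z)$ is within a factor $1\pm\delta$ of $G=\sum_{z\in Z}g(z)$. We will use twice that $(1-2\delta)(1+8\delta)\geq1+5\delta$.

Taking $U=Z\setminus S$, we obtain
$$\sum_{z\in S}\omega_z\geq\hat G\geq(1-\delta)(1+8\delta)(1-\delta^2)n\geq(1+5\delta)n\ .$$
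The points with $\omega_z<1/\delta$ contribute at most $\delta n$ to the left side. So $S^+=\{z\in S\mid\omega_z\geq1/\delta\}$ has $\sum_{z\in S^+}\omega_z\geq n$.

Now take $U=S^+$. Then $\hat G\geq(1+8\delta)n$ and $G\leq n+\delta\hat G$. Since $\hat G\leq(1+\delta)G$, the second inequality gives $(1-2\delta)\hat G\leq(1+\delta)n$, which contradicts the first.
\end{proof}

A class of functions {\em $\alpha$-shatters} a set $Z$ if there are thresholds $r_z$ such that for every $U\subset Z$, some function in the class is at least $r_z+\alpha$ on $U$ and at most $r_z-\alpha$ on $Z\setminus U$. We use the following bound of Alon et al.\ \cite{ABCH97} (see \cite[Theorem 12.8]{AB99}). Suppose that the functions take values in an interval of length $B\geq\xi$, and that no set of more than $D\geq1$ points is $(\xi/4)$-shattered. Then on any $n$ points the class has a $\xi$-cover in the maximum norm of size $\exp(O(D\log^2(2nB/\xi)))$.

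\begin{proof}[Proof of Theorem~\ref{coreset:thm}]
We may assume that $\cs_1(\epsilon/320)$ is finite. Fix $(X,\vecw)$ and discard the points with $\psi_x^{(k)}=0$, which contribute to no cost. If no point remains, we are done. Let $H=\sum_x\psi_x^{(k)}\in[1,H_k]$ and $p_x=\psi_x^{(k)}/H$. For $|Q|\leq k$ of positive cost, the function
$$g_Q(x)=\frac{w_xd_{xQ}}{p_xV(Q)}$$
has values in $[0,H]$ and mean $1$ under $\vecp$. Draw $x_1,\ldots,x_n$ independently from $\vecp$, give each draw weight $w_{x_i}/(np_{x_i})$, and merge repeated points. Queries of cost $0$ are estimated exactly. The largest relative error of the other queries is
$$\mathcal E=\sup_Q\Big|\frac1n\sum_ig_Q(x_i)-1\Big|\ .$$
It suffices to choose $n$ so that $\E\mathcal E\leq\epsilon$.

Let $\xi=\epsilon/20$. Consider the functions $x\mapsto\lambda w_xd_{xq}/p_x$, for $\lambda>0$ and $q\in\calC$. Clip their values to $[\xi,H]$, and let $\mathcal G$ be the class of logarithms of the clipped functions. If $\mathcal G$ $(\xi/4)$-shatters a set, then the thresholds lie strictly inside $(\ln\xi,\ln H)$, so the shattering inequalities also hold without clipping. Lemma~\ref{fat:lemma} then applies with $v_z=e^{-r_z}w_z/p_z$ and $\delta=\xi/16=\epsilon/320$, because $e^{\xi/2}\geq1+8\delta$. So the set has at most $D=(320/\epsilon)^2\cs_1(\epsilon/320)$ points.

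Each function $\ln\max\{g_Q,\xi\}$ is a minimum of $k$ members of $\mathcal G$. Taking minima of $k$ members of a $\xi$-cover of $\mathcal G$ and exponentiating, we obtain $\mathcal N$ vectors in $[\xi,H]^n$, where
$$\ln\mathcal N=O\big(kD\log^2(2n\xi^{-1}\ln(H/\xi))\big)\ ,$$
such that on the sample each $\max\{g_Q,\xi\}$ is within a factor $e^{\pm\xi}$ of one of them. That vector differs from $g_Q$ at $x_i$ by at most $2\xi+2\xi g_Q(x_i)$, and so by at most $4\xi+2\xi\mathcal E$ on average over the sample. Symmetrization and the maximal inequality for finitely many Rademacher sums now give
$$\E\mathcal E\leq2(4\xi+2\xi\,\E\mathcal E)+2H\sqrt{2\ln(2\mathcal N)/n}\ .$$
Since $8\xi=0.4\epsilon$ and $4\xi\leq0.2$, we have $\E\mathcal E\leq\epsilon$ once the last term is at most $0.4\epsilon$. This holds for some $n=O(A_0\log^2A_0)$, where $A_0=kH_k^2\epsilon^{-4}\cs_1(\epsilon/320)$. By Lemma~\ref{h2:lemma} and Theorem~\ref{main:thm}, $kH_k^2\leq k^c$ for a constant $c$ that depends only on $\cs_2(1/2)$. The last claim of the theorem follows from $\cs_1\leq\cs_2$.
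\end{proof}

\section{Examples}\label{ex:sec}

\paragraph{One centroid does not suffice:}
This is known from weighted facilities and lines \cite{HP06,VX12b}, and we include a minimal version. Let the points be the integers. For each integer $q$ take two centroids, with dissimilarities $2^{x-q}$ and $2^{q-x}$. Up to scaling there are only two such functions, so $H_1\leq2$. The two centroids of $q$ together give $d_{xQ}=2^{-|x-q|}$. In the unweighted data set $\{1,\ldots,n\}$, each point therefore has a share of at least $1/3$ in some query, and $H_2=\infty$.

\paragraph{Every degree occurs:}
Let $\calX=\mathbb R^D$ with $D\geq1$, and let the centroids be affine hyperplanes. Set $d_{xq}=0$ when $x\in q$ and $d_{xq}=1$ otherwise. We claim that
$$H_k=\binom{k+D}{D}\ .$$

For the upper bound, note that $d_{xQ}$ is the indicator of the support of a polynomial of degree at most $k$. So it suffices to show that for any linear space $W$ of functions on $X$,
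$$\sum_{x\in X}\ \max_{f\in W,\ f(x)\neq0}\ \frac{w_x}{w(\mathrm{supp}f)}\leq\dim W\ ,$$
where an empty maximum is $0$. We use the peeling argument from cut sparsification \cite{BK96}. The points of a lightest nonempty support contribute at most $1$ in total. Deleting them lowers the dimension of $W$ and does not decrease any other term, so the bound follows by induction.

For the lower bound, we use the standard lattice for Lagrange interpolation on a simplex. Identify $\mathbb R^D$ with $\{y\in\mathbb R^{D+1}\mid\sum_iy_i=k\}$, and let $X$ be its $\binom{k+D}D$ nonnegative integer points. For $x\in X$, the $k$ hyperplanes $\{y_i=j\}$ with integer $0\leq j<x_i$ contain all points of $X$ other than $x$, and do not contain $x$. Hence $\psi_x^{(k)}=1$ for all $x$.

With $D=1$ we get $H_k=k+1$, which matches the lower bound in Corollary~\ref{tri:coro}. In general, $H_2=(D+1)(D+2)/2$ and $H_k$ has degree $D$. Therefore any exponent in Theorem~\ref{main:thm} must satisfy $c(R)\geq\sqrt{2R}-3$.

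\section{Conclusion}

We studied the multi-objective overhead of clustering with no geometric assumption on the dissimilarity. The relaxed triangle inequality in one2all gives a linear overhead and a very fast construction. A polynomial overhead that is independent of the data needs only a finite overhead for two centroids, and coresets for two centroids similarly extend to any $k$. Read in the other direction, a superpolynomial lower bound in $k$ on the overhead rules out coresets of data-independent size already for two centroids.

The main remaining question is quantitative. Our upper bound on $c(R)$ is of Ramsey type, whereas our lower bound is of order $\sqrt R$. We do not know whether a polynomial in $R$ suffices. It would also be useful to characterize the dissimilarities that share the linear overhead of relaxed metric spaces.

\begin{thebibliography}{99}\small
\bibitem{ABCH97} N.~Alon, S.~Ben-David, N.~Cesa-Bianchi, and D.~Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. {\em J. ACM}, 44(4), 1997.
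\bibitem{AB99} M.~Anthony and P.~L. Bartlett. {\em Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.
\bibitem{BCPSS24} N.~Bansal, V.~Cohen-Addad, M.~Prabhu, D.~Saulpic, and C.~Schwiegelshohn. Sensitivity sampling for $k$-means: Worst case and stability optimal coreset bounds. In {\em FOCS}, 2024. arXiv:2405.01339.
\bibitem{BK96} A.~A. Bencz\'ur and D.~R. Karger. Approximating $s$-$t$ minimum cuts in $\tilde O(n^2)$ time. In {\em STOC}, 1996.
\bibitem{Bodirsky15} M.~Bodirsky. Ramsey classes: Examples and constructions. In {\em Surveys in Combinatorics 2015}. Cambridge University Press, 2015.
\bibitem{BP10} M.~Bodirsky and D.~Piguet. Finite trees are Ramsey under topological embeddings. arXiv:1002.1557, 2010.
\bibitem{BG25} J.~Brakensiek and V.~Guruswami. Redundancy is all you need. In {\em STOC}, 2025.
\bibitem{BFLSZ} V.~Braverman, D.~Feldman, H.~Lang, A.~Statman, and S.~Zhou. New frameworks for offline and streaming coreset constructions. arXiv:1612.00889.
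\bibitem{Cohen15} E.~Cohen. Multi-objective weighted sampling. arXiv:1509.07445, 2015.
\bibitem{one2all} E.~Cohen, S.~Chechik, and H.~Kaplan. Clustering small samples with quality guarantees: Adaptivity with one2all pps. arXiv:1706.03607, 2017.
\bibitem{CWWZ25} V.~Cohen-Addad, L.~Wang, D.~P. Woodruff, and S.~Zhou. Fast, space-optimal streaming algorithms for clustering and subspace embeddings. arXiv:2504.16229, 2025.
\bibitem{Erdos64} P.~Erd\H{o}s. On extremal problems of graphs and generalized graphs. {\em Israel J. Math.}, 2, 1964.
\bibitem{FL11} D.~Feldman and M.~Langberg. A unified framework for approximating and clustering data. In {\em STOC}, 2011.
\bibitem{FS12} D.~Feldman and L.~J. Schulman. Data reduction for weighted and outlier-resistant clustering. In {\em SODA}, 2012.
\bibitem{HP06} S.~Har-Peled. Coresets for discrete integration and clustering. In {\em FSTTCS}, 2006.
\bibitem{HHLX26} J.~Hu, L.~Huang, J.~Li, and B.~Xu. Tight coreset bounds for $(k,z)$-clustering in Euclidean and doubling metrics. arXiv:2610.34373, 2026.
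\bibitem{HLW24} L.~Huang, J.~Li, and X.~Wu. On optimal coreset construction for Euclidean $(k,z)$-clustering. In {\em STOC}, 2024. arXiv:2211.11923.
\bibitem{LS10} M.~Langberg and L.~J. Schulman. Universal $\epsilon$-approximators for integrals. In {\em SODA}, 2010.
\bibitem{LV92} J.-H. Lin and J.~S. Vitter. $\epsilon$-approximations with minimum packing constraint violation. In {\em STOC}, 1992.
\bibitem{LBK16} M.~Lucic, O.~Bachem, and A.~Krause. Strong coresets for hard and soft Bregman clustering with applications to exponential family mixtures. In {\em AISTATS}, 2016.
\bibitem{MS14} M.~Malliaris and S.~Shelah. Regularity lemmas for stable graphs. {\em Trans. Amer. Math. Soc.}, 366, 2014.
\bibitem{Milliken79} K.~R. Milliken. A Ramsey theorem for trees. {\em J. Combin. Theory Ser. A}, 26, 1979.
\bibitem{VX12a} K.~Varadarajan and X.~Xiao. A near-linear algorithm for projective clustering integer points. In {\em SODA}, 2012.
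\bibitem{VX12b} K.~Varadarajan and X.~Xiao. On the sensitivity of shape fitting problems. In {\em FSTTCS}, 2012. arXiv:1209.4893.
\end{thebibliography}

\end{document}
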